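# Fitting Triangle Inequalities into Half-Integral Polytopes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes and at least one edge. Each triangle $ijk$ of $G$ gives rise to four *triangle inequalities*

$$
\begin{array}{rl}
x_{ij}+x_{ik}+x_{jk}&\le 2\\
x_{ij}-x_{ik}-x_{jk}&\le 0\\
-x_{ij}+x_{ik}-x_{jk}&\le 0\\
-x_{ij}-x_{ik}+x_{jk}&\le 0 .
\end{array}\tag{1}
$$

When $G$ is complete, they define the *semimetric polytope* $\mathcal M(G)$. In general, $\mathcal M(G)$ is the projection of $\mathcal M(K_n)$ onto $\mathbb R^E$. For a set $\mathcal I$ of triangle inequalities of $G$, the *block* $P(\mathcal I)$ is the set of points of $[0,1]^E$ that satisfy $\mathcal I$. This paper asks how large $\mathcal I$ can be if all the vertices of $P(\mathcal I)$ are to be half-integral.

Two observations lead to this question.

1. The triangles through one node $r$ of $K_n$ define the *rooted semimetric polytope* $\mathcal M^r(K_n)$. This block is half-integral, and one can optimize over it by a network flow computation [7, 8, 15]. Frangioni, Lodi and Rinaldi [7] use it as the subproblem of a Lagrangian approach to $\mathcal M(K_n)$. They point out that it holds only $O(n^2)$ of the $\Theta(n^3)$ inequalities. A larger block of the same kind would leave fewer constraints to dualize.
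2. If the aim is only to bound the maximum cut, the subproblem need not be a block. Any half-integral relaxation of the cut polytope with a small extended formulation would serve, and it might imply many more triangle inequalities than it has constraints.

The earlier results known to us concern either one root or the whole polytope. Barahona and Mahjoub [4] show that $\mathcal M(G)$ is integral exactly when $G$ has no $K_5$ minor. Laurent and Poljak [14] study when it is $\frac13$-integral, and the volumes of $\mathcal M(K_n)$ and $\mathcal M^r(K_n)$ are compared in [2]. By the theorem of Kostochka [11] and Thomason [16], an average degree of order $t\sqrt{\log t}$ forces a $K_t$ minor in $G$. The minors of $G$, however, say little about a block: the rooted polytope is half-integral although its graph is complete. Minors of simplicial complexes [18] have been studied for another purpose, namely as obstructions to embeddings.

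We show that a half-integral block has $O(|E|)$ triangle inequalities, and that the same holds for any fixed denominator. Thus the rooted semimetric polytope is, up to a constant factor, the half-integral block of $K_n$ with the most inequalities. The reason is that any $c_0t\sqrt{\log t}\,|E|$ triangle inequalities, however chosen, define a block with a face that maps affinely onto $\mathcal M(K_t)$. Here $c_0$ is an absolute constant.

We then turn to arbitrary half-integral relaxations of the cut polytope. We prove that one with a polynomial-size extended formulation satisfies all four inequalities (1) on at most $O(n^2\log n\sqrt{\log\log n})$ triangles of $K_n$, and that $\Omega(n^2\log n)$ triangles can be reached.

## 2 Fitting Triangle Inequalities into a Block

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. It is convenient to use the variables $y=\mathbf 1-2x$. The bounds become $-1\le y_e\le 1$, and the cuts become the vectors $y_{uv}=\sigma_u\sigma_v$ with $\sigma\in\{\pm1\}^V$. The inequalities (1) for a triangle $uvw$ become

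$$
\sigma_u\sigma_v\,y_{uv}+\sigma_u\sigma_w\,y_{uw}+\sigma_v\sigma_w\,y_{vw}\ge -1,\qquad \sigma_u,\sigma_v,\sigma_w\in\{\pm1\}.\tag{2}
$$

Polytopes keep their names under this change of variables. Statements about denominators always refer to $x$. We call $\mathcal I$ *full* if it contains all or none of the four inequalities of each triangle.

Let $t\ge3$, and let $\Sigma=\{\pm1,\dots,\pm t\}$ be a set of *colors*. We extend a vector $z\in\mathbb R^{E(K_t)}$ to pairs of colors by the rules $z_{aa}=1$ and $z_{ab}=z_{ba}=-z_{a,-b}$. A *coloring* $\phi:V\to\Sigma$ defines the affine map

$$
\Lambda:\mathbb R^{E(K_t)}\to\mathbb R^E,\qquad \Lambda(z)_{uv}=z_{\phi(u)\phi(v)} .
$$

Substitute $y=\Lambda(z)$ in (2). If $|\phi(u)|,|\phi(v)|,|\phi(w)|$ are distinct, the result is a triangle inequality of $K_t$ on these three nodes. Otherwise it is a consequence of the bounds on $z$. Hence $\Lambda$ maps $\mathcal M(K_t)$ into $\mathcal M(G)$. It also maps cuts to cuts.

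**Definition 1.** *Let $F_\phi$ be the face of $P(\mathcal I)$ obtained by setting to equality every bound and every inequality of $\mathcal I$ that holds with equality at $\Lambda(z)$ for all $z$. The block $P(\mathcal I)$* retracts onto *$\mathcal M(K_t)$ if there are a coloring $\phi$ and an affine map $\Pi:\mathbb R^E\to\mathbb R^{E(K_t)}$ such that*

*(a) $\Pi(\Lambda(z))=z$ for all $z$, and*

*(b) $\Pi(F_\phi)\subseteq\mathcal M(K_t)$.*

Since $F_\phi$ contains $\Lambda(\mathcal M(K_t))$, equality then holds in (b). Every linear program over $\mathcal M(K_t)$ thus becomes one over the block. To maximize $\omega\cdot z$, one maximizes $\omega\cdot\Pi(y)$ minus a large multiple of the total slack of the constraints that define $F_\phi$.

The following two theorems give the order of the number of inequalities that forces a retraction.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every $G$ and every $t\ge3$, each block with*

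$$|\mathcal I|\ge c_0\,t\sqrt{\log t}\;|E|$$

*retracts onto $\mathcal M(K_t)$. Every component of $\Pi$ can be taken of the form $(\pm y_e\pm y_{e'})/2$ and, if $\mathcal I$ is full, of the form $\pm y_e$.*

The proof is given in the Appendix.

**Theorem 2.** *For every sufficiently large $t$ there are a graph $G$ and a full set $\mathcal I$ with $|\mathcal I|\ge\frac1{13}t\sqrt{\log t}\,|E|$ whose block does not retract onto $\mathcal M(K_t)$.*

*Proof.* We use the counting argument of [5]. Let $G$ be a random graph with edge probability $1/2$ on $n=\lfloor\frac14t\sqrt{\log t}\rfloor$ nodes, and let $\mathcal I$ consist of all its triangle inequalities. With probability tending to one, $|\mathcal I|/|E|=(1+o(1))n/3$.

Condition (a) makes $\Lambda$ injective. So any two of the $t$ classes $\{v:|\phi(v)|=i\}$ must be joined by an edge. In a fixed partition of $V$ into $t$ classes, at least $t/2$ classes have at most $\frac12\sqrt{\log t}$ nodes. Two such classes are nonadjacent with probability at least $t^{-1/4}$, independently for different pairs. A suitable partition therefore exists with probability at most

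$$t^n\exp\left(-\binom{\lceil t/2\rceil}{2}t^{-1/4}\right),$$

which tends to zero. ∎

We can now answer the question of the Introduction. The answer is unchanged if the block is strengthened by any other inequalities valid for $\mathcal M(G)$.

**Corollary 1.** *For every positive integer $q$ there is a constant $d(q)$ with the following property. If a polytope $P$ with $\mathcal M(G)\subseteq P\subseteq P(\mathcal I)$ has all its vertices in $\frac1q\mathbb Z^E$, then $|\mathcal I|\le d(q)|E|$.*

*In particular, the largest number of triangle inequalities in a half-integral block of $K_n$ is $\Theta(n^2)$. The least number of half-integral blocks that cover all the triangle inequalities of $K_n$ is $\Theta(n)$.*

*Proof.* Let $\ell=2q+1$ and $t=3\ell$, and suppose that $|\mathcal I|\ge c_0t\sqrt{\log t}\,|E|$. Take $\phi$ and $\Pi$ from Theorem 1. The face $P\cap F_\phi$ of $P$ contains $\Lambda(\mathcal M(K_t))$, so $\Pi$ maps it onto $\mathcal M(K_t)$. Every vertex of $\mathcal M(K_t)$ is thus the image of a vertex of $P$. In the $x$ variables, each component of $\Pi$ is the mean of two terms of the form $x_e$ or $1-x_e$. Hence all the vertices of $\mathcal M(K_t)$ are $\frac1{2q}$-integral.

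We contradict this with a vertex of a known type (see [1, 13]). Arrange the $t$ nodes in $\ell$ layers of three, and join consecutive layers completely. Let $x$ be the path metric of this graph divided by $\ell$. Every triple has perimeter at most 2, with equality for two nodes of the first layer and one of the last. So $x\in\mathcal M(K_t)$.

Let $x'$ satisfy with equality all the triangle inequalities that are tight at $x$. Then $x'$ is additive along shortest paths. Applying this to both diagonals of a 4-cycle between two consecutive layers shows that opposite edges of the cycle have the same value. So $x'$ is constant on the edges between any two consecutive layers. This constant is half the value of a pair inside either layer, and hence it is the same throughout. Thus $x'$ is a multiple of $x$, and the tight perimeter gives $x'=x$. Therefore $x$ is a vertex, and it has a component equal to $1/(2q+1)$.

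For the last two statements, the rooted polytopes give the matching constructions. Each has $4\binom{n-1}2$ inequalities, and together they cover all of them. ∎

Theorem 1 also limits decompositions into fewer blocks. Suppose that $k$ blocks cover the triangle inequalities of $K_n$, with $n/k$ larger than a suitable constant. Then one of them has at least $\frac{4(n-2)}{3k}|E|$ inequalities. It therefore retracts onto the whole semimetric polytope on $\Omega\big((n/k)/\sqrt{\log(n/k)}\big)$ nodes.

## 3 Fitting Triangle Inequalities into a Relaxation

A *relaxation* is a polytope $P\subseteq[0,1]^E$ that contains the cut polytope $\mathrm{CUT}(G)$. Unlike a block, it may cut off points of $\mathcal M(G)$. It *enforces* a triangle if it satisfies the four inequalities of that triangle.

The *extension complexity* $\mathrm{xc}(P)$ is the least number of facets of a polyhedron that has $P$ as an affine image. It does not increase on passing to a face or to an affine image.

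We need one observation. If $z\in\mathcal M(K_t)$ and $|z_{ij}|=1$, then (2) gives $z_{il}=z_{ij}z_{jl}$ for all $l$. So $|z_{ij}|=1$ defines an equivalence relation on the nodes, and there are signs $\sigma_i$ such that

$$
z_{ij}=\sigma_i\sigma_j\quad\text{whenever } |z_{ij}|=1.\tag{3}
$$

**Theorem 3.** *(a) If a half-integral relaxation $P$ enforces at least $c_0t\sqrt{\log t}\,|E|$ triangles, where $t\ge3$, then $\mathrm{CUT}(K_t)$ is an affine image of a face of $P$. Consequently, if $P$ enforces at least $d|E|$ triangles and $d$ is sufficiently large, then*

$$\mathrm{xc}(P)\ge 2^{\Omega(d/\sqrt{\log d})}.$$

*(b) For $G=K_n$, $n\ge4$ and $1\le k\le n-2$, there is a half-integral relaxation that enforces at least $k|E|/6$ triangles and has extension complexity $O(2^kn^2)$.*

*Proof.* (a) Apply Theorem 1 to the full set given by the enforced triangles, and let $Q=\Pi(P\cap F_\phi)$. Since $\Lambda$ maps cuts to cuts,

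$$
\mathrm{CUT}(K_t)\subseteq Q\subseteq\mathcal M(K_t).\tag{4}
$$

The components of $\Pi$ have the form $\pm y_e$, so every vertex $z$ of $Q$ has entries in $\{0,\pm1\}$. Take the signs in (3) and reverse them on each equivalence class independently with probability $1/2$. The resulting random cut has expectation $z$. Hence $Q=\mathrm{CUT}(K_t)$.

This polytope is affinely isomorphic to the correlation polytope of order $t-1$ (see [6]), whose extension complexity is at least $1.5^{t-1}$ [9]. The bound follows by taking the largest $t$ with $c_0t\sqrt{\log t}\le d$.

(b) Fix a set $R$ of $k$ nodes. Give the other nodes the distinct colors $2,\dots,n-k+1$, and color $R$ with $\pm1$ in all $2^k$ ways. Let $P$ be the convex hull of the corresponding polytopes $\Lambda(\mathcal M^1(K_{n-k+1}))$.

Each of these polytopes is half-integral and satisfies the inequalities of every triangle that meets $R$. Together they contain all cuts. At least $\frac k3\binom{n-1}2\ge k|E|/6$ triangles meet $R$. Finally, the convex hull of $N$ polytopes of extension complexity at most $m$ has extension complexity at most $N(m+1)$ [3]. ∎

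Taking $k=\lfloor\frac12\log n\rfloor$ in (b) and solving for $d$ in (a), we obtain the following.

**Corollary 2.** *Fix $b\ge3$. The largest number of triangles of $K_n$ enforced by a half-integral relaxation of extension complexity at most $n^b$ is $\Omega(n^2\log n)$ and $O(n^2\log n\sqrt{\log\log n})$.*

A weaker bound holds for every fixed denominator, and for sets of inequalities that are not full. We use a theorem of Kothari, Meka and Raghavendra [12, Theorem 1.2 and Corollary 1.3]. For every $\varepsilon>0$ there is $\eta>0$ such that, for large $t$, every linear programming relaxation of max-cut on $t$ nodes with integrality gap less than $2-\varepsilon$ has at least $2^{t^\eta}$ inequalities. Extended formulations of polytopes that contain $\mathrm{CUT}(K_t)$ are relaxations in their sense.

**Theorem 4.** *For every positive integer $q$ there is $\gamma>0$ such that the following holds for all sufficiently large $d$. If a relaxation $P$ has its vertices in $\frac1q\mathbb Z^E$ and satisfies at least $d|E|$ triangle inequalities, then $\mathrm{xc}(P)\ge2^{d^\gamma}$.*

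*Proof.* Theorem 1 applies with $t=\Omega(d/\sqrt{\log d})$. The polytope $Q=\Pi(P\cap F_\phi)$ satisfies (4), and its vertices are $\frac1{2q}$-integral.

Consider a graph on $t$ nodes with $m$ edges and maximum cut $\mu\ge m/2$, and let $x$ be a vertex of $Q$. By (3), the edges with $x_e=1$ lie in one cut, so there are at most $\mu$ of them. All the other edges have $x_e\le1-\frac1{2q}$. The value of $x$ is therefore at most

$$\mu+(m-\mu)\Big(1-\frac1{2q}\Big)\le\Big(2-\frac1{2q}\Big)\mu .$$

The quoted theorem, with $\varepsilon=1/(4q)$, gives $\mathrm{xc}(P)\ge\mathrm{xc}(Q)\ge2^{t^\eta}$. ∎

In summary, a half-integral block of $K_n$ can exceed the rooted polytope in its number of triangle inequalities only by a constant factor. A half-integral relaxation of polynomial extension complexity can exceed it only by a polylogarithmic factor. Our constants are very large, so the results say nothing about instances of the size tested in [7]. We have not determined the best value of $d(2)$, nor whether the factor $\sqrt{\log d}$ is needed in Theorem 3.

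## Appendix

**Proof of Theorem 1.** We first make all the inequalities of the same type. We then contract the system to an almost complete one (Lemma 2), and finally merge its indices to obtain a complete one (Lemma 3).

Choose random signs $\sigma\in\{\pm1\}^V$ and a random partition $V=V_1\cup V_2\cup V_3$. With probability $1/4$, the switching $y_{uv}\mapsto\sigma_u\sigma_vy_{uv}$ turns a given inequality into

$$
y_{uv}+y_{uw}+y_{vw}\ge-1.\tag{5}
$$

With probability $2/9$, its three nodes fall in different parts. A retraction of the switched block yields one of the original block: multiply $\phi(v)$ by $\sigma_v$, and compose $\Pi$ with the switching. We may therefore assume that $\mathcal I$ contains (5) for all the triples of a set $\mathcal T\subseteq V_1\times V_2\times V_3$ with $|\mathcal T|\ge|\mathcal I|/18$.

If $u,v,w$ form a triple of $\mathcal T$, in any order, then

$$
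\phi(v)=-\phi(w)\quad\Longrightarrow\quad y_{uv}=-y_{uw}\ \text{ on }F_\phi .\tag{6}
$$

Indeed, both (5) and the bound $y_{vw}\ge-1$ are then tight at every $\Lambda(z)$.

**Sampling nodes.** Fix a linear order on $V$. Let $H$ be a graph on a subset of $V$, and let $S\subseteq V$. Write $H[S]$ for the subgraph induced by $S\cap V(H)$. Among the components of $H[S]$ that contain $v$ or a neighbor of $v$, let $\kappa(H,S,v)$ be the one with the earliest first node, if there is any. For $v\in S$, this is the component of $v$.

An edge $uv$ is *safe* in $H$ for $S$ if, with $S^-=S\setminus\{u,v\}$, the components $\kappa(H,S^-,u)$ and $\kappa(H,S^-,v)$ exist and coincide. Safety does not depend on whether $u$ and $v$ belong to $S$.

The next lemma is a node analogue of the edge sampling lemma of [10]. Node sampling is also used to connect the faces of a simplicial complex in [17], there by means of expansion.

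**Lemma 1.** *(a) If $uv$ is safe, then $\kappa(H,S,u)=\kappa(H,S,v)$.*

*(b) If $S$ contains each node independently with probability $p>0$, then the expected number of unsafe edges of $H$ is at most $|V(H)|/p$.*

*Proof.* (a) This is clear if both or neither of $u,v$ belong to $S$. Suppose that only $u$ does. The component of $u$ in $H[S]$ contains $\kappa(H,S^-,v)$. Every other component adjacent to $v$ is a component of $H[S^-]$, and so has a later first node.

(b) In each component of $H[S]$, take a depth-first search tree rooted at the first node $r$ of the component. Every edge of the component joins a node to one of its ancestors. For each node $v\ne r$, set aside the edge from $v$ to its highest adjacent ancestor.

Let $uv$ be any other edge, with $u$ an ancestor of $v$. Both $u$ and $v$ are adjacent to proper ancestors of $u$. These ancestors form a path that contains $r$ and avoids $u$ and $v$. Since $r$ is the first node of the whole component, $uv$ is safe.

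Thus at most $|S|$ edges of $H[S]$ are unsafe. Taking expectations gives $p^2\sum_e\Pr[e\text{ is unsafe}]\le p\,|V(H)|$. ∎

For the same random set $S$, let $N$ be a nonempty set of nodes. For each $w\in N$, let $U_w$ be an event independent of the event $w\in S$. Then

$$
|N|\cdot\Pr[\,U_w\text{ holds for all }w\in N\cap S\,]\le\frac4p+2\sum_{w\in N}\Pr[U_w].\tag{7}
$$

Indeed, the event on the left implies that $|N\cap S|\le p|N|/2$, or that $U_w$ holds for at least $p|N|/2$ nodes of $N\cap S$. Chebyshev's inequality bounds the first probability and Markov's inequality the second.

**Contracting to an almost complete system.**

**Lemma 2.** *For every $0<\varepsilon<1$ there is $c_1$ such that, if $k$ is a positive integer and $|\mathcal T|\ge c_1k|E|$, then some $\mathcal D\subseteq[k]^3$ with $|\mathcal D|\ge(1-\varepsilon)k^3$ has the following property. For any maps $\chi_1,\chi_2,\chi_3:[k]\to\Sigma$, there are a coloring $\phi$ and functions $\alpha_{fg},\beta_{fh},\gamma_{gh}$ on $F_\phi$ such that, for every $(f,g,h)\in\mathcal D$, some $(u,v,w)\in\mathcal T$ has colors $(\chi_1(f),\chi_2(g),\chi_3(h))$ and satisfies*

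$$(y_{uv},y_{uw},y_{vw})=(\alpha_{fg},\beta_{fh},\gamma_{gh})\quad\text{on }F_\phi .$$

*Proof.* Put $\delta=\varepsilon/5$ and $p=1/(2k)$. The *link* $L_u$ of a node $u$ is the graph formed by the pairs that complete $u$ to a triple of $\mathcal T$. Note that $\sum_u|V(L_u)|\le2|E|$.

*First round.* Independently, put each node into one of the disjoint sets $S_1,\dots,S_k$, each with probability $p$, or leave it free with probability $1/2$.

Call $(u,v,w)\in\mathcal T$ *$h$-safe* if $vw$ is safe in $L_u$ and $uw$ is safe in $L_v$, both for $S_h$. Call it *$h$-good* if it is $h$-safe and some $(u,v,w')\in\mathcal T$ with $w'\in S_h$ is also $h$-safe. In that case, Lemma 1(a) applied twice in each link gives

$$
w'\in\kappa(L_u,S_h,w)\quad\text{and}\quad w'\in\kappa(L_v,S_h,w).\tag{8}
$$

By Lemma 1(b), the expected number of triples that are not $h$-safe is at most $2|E|/p$. Apply (7) to each pair $uv$, where $N=\{w:(u,v,w)\in\mathcal T\}$ and $U_w$ is the event that $(u,v,w)$ is not $h$-safe. The expected number of triples that are not $h$-good is then at most $(2+4+4)|E|/p=20k|E|$.

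Hence, for some outcome, at least $|\mathcal T|/4-20k|E|/\delta$ triples $(u,v,w)$ have $u$ and $v$ free and are $h$-good for all but at most $\delta k$ values of $h$. Fix such an outcome. If $c_1$ is large, the number of these triples is at least $60k|E|/\delta^2$. By averaging over the links, there is $w_0\in V_3$ for which the pairs $uv$ of such triples $(u,v,w_0)$ form a nonempty graph $H$ with

$$|E(H)|\ge30k\nu/\delta^2,\qquad\text{where }\nu=|V(H)|.$$

Let $H_h$ be the spanning subgraph of $H$ formed by the edges $uv$ for which $(u,v,w_0)$ is $h$-good. Each edge of $H$ is missing from at most $\delta k$ of these subgraphs.

*Second round.* Distribute the nodes of $H$ in the same random way among new sets $S'_1,\dots,S'_k$. Call an edge $uv$ of $H$, with $u\in V_1$ and $v\in V_2$,

- *$(f,h)$-safe* if it belongs to $H_h$ and is safe in $H_h$ for $S'_f$;
- *$f$-sound* if it is $(f,h)$-safe for all but at most $2\delta k$ values of $h$;
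- *$f$-good* if it is $f$-sound and some edge $u'v$ with $u'\in S'_f$ is $f$-sound.

An edge that is not $f$-sound is an unsafe edge of $H_h$ for more than $\delta k$ values of $h$. By Lemma 1(b), the expected number of such edges is at most $\nu/(\delta p)$. Soundness of an edge does not depend on whether its ends belong to $S'_f$. So we may apply (7) to the neighborhood of each node of $H$ in $V_2$. The expected number of edges that are not $f$-good is then at most

$$3\nu/(\delta p)+4\nu/p\le14k\nu/\delta .$$

Hence, for some outcome, at least $|E(H)|/2-14k\nu/\delta^2\ge k\nu$ edges $uv$ have $v$ free in this round and are $f$-good for all but at most $\delta k$ values of $f$. Some node $u_0\in V_1$ is incident with $k$ of them, say $u_0v_1,\dots,u_0v_k$.

Whenever $u_0v_g$ is $f$-good, fix $u_{fg}\in S'_f$ such that $u_{fg}v_g$ is $f$-sound. Let $\mathcal D$ consist of the triples $(f,g,h)$ for which $u_{fg}$ is defined and both $u_0v_g$ and $u_{fg}v_g$ are $(f,h)$-safe. Then $|\mathcal D|\ge(1-\delta)(1-4\delta)k^3\ge(1-\varepsilon)k^3$. By Lemma 1(a),

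$$
u_{fg}\in\kappa(H_h,S'_f,u_0)\qquad\text{for all }(f,g,h)\in\mathcal D.\tag{9}
$$

*The coloring.* The sets $S_h$, $S'_f$ and $\{v_g\}$ are pairwise disjoint. Color them as follows, and color the remaining nodes arbitrarily:

- $S_h\cap V_3$ receives $\chi_3(h)$, and the rest of $S_h$ receives $-\chi_3(h)$;
- $S'_f\cap V_1$ receives $\chi_1(f)$, and the rest of $S'_f$ receives $-\chi_1(f)$;
- $v_g$ receives $\chi_2(g)$.

For $u\in V_1\cup V_2$, every edge of $L_u[S_h]$ has exactly one end in $V_3$, so its ends have opposite colors. By (6), $y_{uw}$ is the same function on $F_\phi$ for all the nodes $w\in V_3$ of one component of $L_u[S_h]$. If $u$ is incident with an edge of $H_h$, denote this function for the component $\kappa(L_u,S_h,w_0)$ by $\rho_h(u)$.

By (8), every edge $uv$ of $H_h$ extends to a triple $(u,v,w)\in\mathcal T$ such that $\phi(w)=\chi_3(h)$ and

$$
y_{uw}=\rho_h(u),\qquad y_{vw}=\rho_h(v)\qquad\text{on }F_\phi .\tag{10}
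$$

If moreover $u,v\in S'_f$, then (6) gives $\rho_h(u)=-\rho_h(v)$. So $\rho_h$ is the same at all the nodes of $V_1$ in one component of $H_h[S'_f]$.

By (9), for $(f,g,h)\in\mathcal D$ the function $\rho_h(u_{fg})$ therefore depends only on $f$ and $h$. Call it $\beta_{fh}$, and put $\alpha_{fg}=y_{u_{fg}v_g}$ and $\gamma_{gh}=\rho_h(v_g)$. Any function left undefined may be taken to be zero. The lemma follows from (10) applied to the edge $u_{fg}v_g$. ∎

**Merging indices.** The next step follows the pattern of the dense case in [16], with triples in place of pairs.

**Lemma 3.** *There are absolute constants $\varepsilon>0$ and $c_2$ with the following property. Let $s=\lceil c_2\sqrt{\log t}\rceil$ and $k=4ts$, and let $\mathcal D\subseteq[k]^3$ satisfy $|\mathcal D|\ge(1-\varepsilon)k^3$. Then there are three families $(A_a)$, $(B_a)$, $(C_a)$ indexed by $\Sigma$, each consisting of pairwise disjoint $s$-subsets of $[k]$, such that $\mathcal D$ contains at least $15/16$ of every product $A_a\times B_b\times C_c$.*

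*Proof.* Put $\lambda=1/64$, $\theta=2^{-256}$ and $\varepsilon=\theta^2/2$. We use the following union bound. Suppose that, among $s$ events, any $j$ hold together with probability at most $\pi^j$, where $\pi\le1$. Then

$$
\Pr[\text{at least }\lambda s\text{ of the events hold}]\le2^s\pi^{\lambda s}.\tag{11}
$$

For $\pi=\theta$, the right-hand side equals $8^{-s}$.

Call a pair $(g,h)$ *poor* if $(f,g,h)\notin\mathcal D$ for more than $\theta k$ values of $f$. There are at most $\theta k^2/2$ poor pairs. Let $W$ be the set of those $h$ for which $(g,h)$ is poor for at most $\theta k$ values of $g$. Then $|W|\ge k/2$. For $s$-subsets $A$ and $B$ of $[k]$, define:

- $\Gamma_A$, the set of pairs $(g,h)$ that are not poor but have $(f,g,h)\notin\mathcal D$ for at least $\lambda s$ elements $f\in A$;
- $W_B$, the set of $h\in W$ such that $(g,h)$ is poor for at least $\lambda s$ elements $g\in B$.

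Call $A$ *typical* if $|\Gamma_A|\le4^{-s}k^2$, and call $B$ *typical* if $|W_B|\le4^{-s}k$. By (11) and Markov's inequality, a uniformly random $A$ or $B$ fails to be typical with probability at most $2^{-s}$.

Choose independently a random partition of $[k]$ into $4t$ sets $A$, a second one into $4t$ sets $B$, and $2t$ random disjoint subsets $C$ of $W$, all of size $s$. Call $(A,B,C)$ *spoiled* if $A$ and $B$ are typical and

$$|C\cap W_B|\ge\lambda s\qquad\text{or}\qquad|(B\times C)\cap\Gamma_A|\ge\lambda s^2 .$$

Given a typical $B$, the first alternative is bounded by (11) with $\pi=2\cdot4^{-s}$.

For the second alternative, condition only on a typical $A$. Order $B$ and $C$ randomly, and split $B\times C$ into its $s$ cyclic diagonals. One diagonal must contain at least $\lambda s$ pairs of $\Gamma_A$. Given any other pairs of its diagonal, a pair is uniform over at least $(k-s)(k/2-s)\ge k^2/4$ possibilities. So (11) applies to each diagonal with $\pi=4^{1-s}$.

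A triple is therefore spoiled with probability at most $(s+1)\,2^s\,4^{(1-s)\lambda s}$. If $c_2$ is large, this is at most $2^{-\lambda s^2}\le1/(100t^3)$. There are $32t^3$ triples. Also, in each partition, more than half of the sets fail to be typical with probability at most $2^{1-s}$. For some outcome, then, no triple is spoiled and each partition has $2t$ typical sets. Keep these sets and all the sets $C$.

Consider a product $A\times B\times C$ of retained sets. Each of the following four kinds accounts for at most $\lambda s^3$ of its triples outside $\mathcal D$: those with $h\in W_B$; those with $h\notin W_B$ and $(g,h)$ poor; those with $(g,h)\in\Gamma_A$; and the rest. As $4\lambda=1/16$, the lemma follows. ∎

**Building the retraction.** Take $\varepsilon$, $s$ and $k$ from Lemma 3. Since $k=O(t\sqrt{\log t})$, Lemma 2 applies if $c_0$ is large enough. Apply Lemma 3 to the resulting set $\mathcal D$. Set $\chi_1=a$ on $A_a$, $\chi_2=-b$ on $B_b$ and $\chi_3=c$ on $C_c$, with arbitrary values elsewhere. Let $\phi$ be the coloring given by Lemma 2. All the relations below are between functions on $F_\phi$.

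An element $(f,g,h)$ of $\mathcal D\cap(A_a\times B_b\times C_c)$ corresponds to a triple of $\mathcal T$ with colors $(a,-b,c)$. By (6),

$$
\beta_{fh}=-\gamma_{gh}\ \text{ if }b=a,\qquad\qquad\alpha_{fg}=-\beta_{fh}\ \text{ if }b=c.\tag{12}
$$

Fix $a$ and $c$. Choose $f,f'\in A_a$, $g\in B_a$, $g'\in B_c$ and $h,h'\in C_c$ independently and uniformly. With probability at least $3/4$, the four triples $(f,g,h)$, $(f',g,h)$, $(f',g',h)$ and $(f',g',h')$ all belong to $\mathcal D$. In that case

$$\beta_{fh}=-\gamma_{gh}=\beta_{f'h}=-\alpha_{f'g'}=\beta_{f'h'} .$$

Fixing a suitable pair $(f',h')$, we obtain a function $Z_{ac}$ such that $\beta_{fh}=Z_{ac}$ for at least $3/4$ of the pairs in $A_a\times C_c$.

By (12) on $A_b\times B_b\times C_c$, we have $\gamma_{gh}=-Z_{bc}$ for at least $11/16$ of $B_b\times C_c$. By (12) on $A_a\times B_b\times C_b$, we have $\alpha_{fg}=-Z_{ab}$ for at least $11/16$ of $A_a\times B_b$. Since $(1+4+5+5)/16<1$, every product $A_a\times B_b\times C_c$ contains an element of $\mathcal D$ at which all three identities hold. Thus, for all $a,b,c\in\Sigma$, some $(u,v,w)\in\mathcal T$ has colors $(a,-b,c)$ and satisfies

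$$
(y_{uv},y_{uw},y_{vw})=(-Z_{ab},\,Z_{ac},\,-Z_{bc}).\tag{13}
$$

Applying (5) to this triple, and (6) in the case $c=-a$, gives

$$
Z_{ab}+Z_{bc}-Z_{ac}\le1,\qquad\qquad Z_{b,-a}=-Z_{ab}.\tag{14}
$$

Put $\bar Z_{ab}=(Z_{ab}+Z_{ba})/2$. The equation in (14) yields $Z_{a,-b}=-Z_{ba}$ and $Z_{-b,a}=-Z_{ab}$, whence $\bar Z_{a,-b}=-\bar Z_{ab}$. Averaging the inequality in (14) for $(a,-b,c)$ and for $(c,-b,a)$ now gives

$$\bar Z_{ab}+\bar Z_{bc}+\bar Z_{ac}\ge-1\qquad\text{for all }a,b,c\in\Sigma .$$

As the signs of $a,b,c$ vary, these include all the inequalities (2) for the vector $(\bar Z_{ij})_{1\le i<j\le t}$.

By (13), for distinct $i,j\in[t]$ there is an edge $e(i,j)$ whose ends have colors $i$ and $j$ and for which $y_{e(i,j)}=Z_{ij}$ on $F_\phi$. Define

$$\Pi(y)_{ij}=\tfrac12\big(y_{e(i,j)}+y_{e(j,i)}\big).$$

The colors of these edges give condition (a) of Definition 1, and the preceding inequalities give condition (b).

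Finally, suppose that $\mathcal I$ is full, and take $c=a$ in (13). The set $\mathcal I$ contains the inequality $y_{uv}-y_{uw}-y_{vw}\ge-1$. Both this inequality and the bound $y_{uw}\le1$ are tight at every $\Lambda(z)$. So $y_{uv}=y_{vw}$ on $F_\phi$, that is, $Z_{ab}=Z_{ba}$. We may then take $\Pi(y)_{ij}=y_{e(i,j)}$ for $i<j$. This completes the proof of Theorem 1. ∎
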